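# Binary Deterministic Compressed Sensing Matrices with a Lower Isometry Bound beyond the Square Root, via Tangencies of Polynomials over Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coherence certifies an $s\times t$ sensing matrix only up to sparsity of order $s^{1/2}$. For binary matrices with many columns, the two-sided restricted isometry property is known to fail beyond that point. We show that its lower half need not fail. For every prime $q$ and $3\le r<q$ we construct a binary $q^3\times q^{r+1}$ matrix with column weight $q$ and coherence $\lfloor r/2\rfloor/q$. After normalization, its lower isometry constant of order $k$ is at most $24r\sqrt{k\ln q}/q$. For fixed $r$, this constant tends to zero at sparsity $s^{2/3-o(1)}$, and basis pursuit and orthogonal matching pursuit recover all signals of such sparsity. The exponent stays above $1/2$ with $\exp(s^{\gamma})$ columns for any fixed $\gamma<1/12$. Up to a factor $O(r\sqrt{\ln q})$, the bound is optimal among matrices of the same column weight that come from orthogonal arrays of strength two and have $t\ge4s$. The upper isometry constant is not improved.

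**Key–Words:** Compressed sensing matrices, Binary matrices, Coherence, Lower restricted isometry constant, Tangencies of curves.

## 1 Introduction

Compressed sensing [1, 2] recovers a signal $x\in\mathbb R^t$ from $y=\Phi x$, where the $s\times t$ matrix $\Phi$ has far fewer rows than columns. This is possible when $x$ is $k$-sparse, that is, has at most $k$ nonzero entries. Two standard decoders are basis pursuit, which minimizes the $\ell_1$ norm, and orthogonal matching pursuit (OMP). Their success is usually derived from the restricted isometry property (RIP) [3]. We keep its two inequalities apart.

**Definition 1.** *The lower and upper isometry constants $\delta_k^-$ and $\delta_k^+$ of $\Phi$ are the least nonnegative numbers such that*
$$(1-\delta_k^-)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_k^+)\|x\|_2^2\tag{1}$$
*for all $k$-sparse $x$. The RIP constant of order $k$ is $\max(\delta_k^-,\delta_k^+)$.*

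The lower inequality keeps the measurements of different sparse signals apart, and so controls the effect of noise. Random matrices satisfy (1) with small constants for $k$ nearly proportional to $s$. Deterministic matrices are mostly analyzed through their coherence.

**Definition 2.** *If $\Phi$ has unit columns $u_1,\dots,u_t$, its coherence is $\mu(\Phi)=\max_{i\ne j}|\langle u_i,u_j\rangle|$.*

**Lemma 3.** [4] *A matrix with unit columns and coherence $\mu$ satisfies $\delta_k^\pm\le\mu(k-1)$.*

When $t\ge2s$, the Welch bound [5] gives $\mu\ge(2s)^{-1/2}$, so Lemma 3 stops at $k=O(s^{1/2})$.

Binary matrices of small coherence have been built from polynomials by DeVore [6] and from algebraic curves by Li, Gao, Ge and Zhang [7]. The greedy codes of Porat and Rothschild [8] give $s=O(k^2\log t)$ for fixed accuracy. Liu and Jie [9] used inclusion matrices in singular linear spaces. Their main theorem gives coherence $1/Q$, for a prime power $Q$, and hence $\delta_k^\pm\le(k-1)/Q$.

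Bourgain, Dilworth, Ford, Konyagin and Kutzarova [4] first passed the exponent $1/2$, and their gain was enlarged in [10]. Kümmerle and Mixon [11] recently reached $k=s^{2/3-o(1)}$. These matrices satisfy both halves of (1), but they are not binary and they have $t<s^{3/2}$. For binary matrices, both halves together force $s=\Omega(\min(k^2,t))$ [12]; see also [13]. Binary matrices from expander graphs [14, 15] allow nearly linear sparsity, but they preserve the $\ell_1$ norm and do not thereby give a small $\delta_k^-$.

In this paper we add one derivative to DeVore's construction. For a prime $q$ and $3\le r<q$, this gives binary matrices with $s=q^3$, $t=q^{r+1}$ and
$$\delta_k^-\le\frac{24\,r\sqrt{k\ln q}}{q}.$$
Lemma 3 gives a bound of order $rk/q$, so we replace $k$ by $\sqrt{k\ln q}$, up to a constant. We know of no published explicit binary matrices with $t\ge2s$ whose lower constant is shown to be small at order $s^{1/2+c}$ for a fixed $c>0$.

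The improvement concerns the lower inequality and the recovery guarantees that follow from it. The two-sided RIP of our matrices is only what Lemma 3 gives, and by [12] no binary matrix with this many columns has the two-sided RIP beyond order $s^{1/2}$.

The underlying code is a multiplicity code, which Kalev and Ta-Shma [16] used to build expanders. Our counting lemma adapts the tangency argument of Ellenberg, Solymosi and Zahl [17]. Sorting the entries of a signal and charging collisions to the larger ones comes from [14]. An incidence bound with exponent $3/2$ also underlies [11], where it limits the number of pairs of correlated columns. That number is quadratic on some column sets of our matrices, so we count repeated rows instead and use the count at every pair of scales.

## 2 Tangencies of polynomials

This section collects the counting lemmas. Throughout, $q$ is a prime and $3\le r<q$, so $q\ge5$. Let $\mathbb P_r$ be the set of polynomials over $\mathbb F_q$ of degree at most $r$. For $f\in\mathbb P_r$ put
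$$\Gamma(f)=\{(a,f(a),f'(a)):a\in\mathbb F_q\}\subseteq\mathbb F_q^3 .$$
Distinct $f,g$ are *tangent at* $a$ if $f(a)=g(a)$ and $f'(a)=g'(a)$. Equivalently, $(X-a)^2$ divides $f-g$.

**Lemma 4.** *Two distinct members of $\mathbb P_r$ are tangent at no more than $\lfloor r/2\rfloor$ points, and this value is attained. If $a\ne b$ and $f$ is uniform in $\mathbb P_r$, then $(f(a),f'(a),f(b),f'(b))$ is uniform in $\mathbb F_q^4$.*

*Proof.* Each tangency is a multiple root of $f-g$. The bound is attained by $0$ and a product of $\lfloor r/2\rfloor$ distinct factors $(X-a)^2$. The second assertion is the Chinese remainder theorem modulo $(X-a)^2(X-b)^2$, which applies because $r\ge3$. □

The next proof follows the method of [17], with the dependence on $r$ made explicit.

**Lemma 5.** *Every set $S\subseteq\mathbb P_r$ of size $b\ge1$ has a member that is tangent to other members of $S$ at no more than $r\sqrt{6b}$ points $a$.*

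*Proof.* Let $d=\lfloor\sqrt{6b}\rfloor$. There is nothing to prove if $d\ge q$, so assume $d<q$.

Give the monomial $X^iY^jZ^l$ the weight $i+r(j+l)$. For $H\in\mathbb F_q[X,Y,Z]$ write $H[f]=H(X,f,f')$. The degree of $H[f]$ is at most the weight of $H$. The number of monomials of weight at most $rd$ is
$$\sum_{m=0}^d(m+1)\bigl(r(d-m)+1\bigr)=\frac{(d+1)(d+2)(rd+3)}6>b(rd+1).$$
The identities $H[f]=0$ for $f\in S$ impose at most $b(rd+1)$ linear conditions. So they have a nonzero solution of weight at most $rd$. Choose a nonzero solution $H$ of least weight.

Suppose $H$ does not involve $Z$. As a polynomial in $Y$ over $\mathbb F_q(X)$, it has degree at most $d$ and has $b$ roots, so $b\le d$. By Lemma 4, each member of $S$ then has at most $rd$ points of tangency.

Suppose $H$ involves $Z$. Its degree in $Z$ is at most $d<q$, so the partial derivative $H_Z$ is nonzero. It has smaller weight than $H$, so $H_Z[f]\ne0$ for some $f\in S$.

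Let $g\in S$ be tangent to this $f$ at $a$, and put $v=g-f$. Then $v$ vanishes at $a$ to some order $m$ with $2\le m\le r<q$. Hence $v'$ vanishes there to order exactly $m-1$. Expanding $H[f+v]$ gives
$$0=H[g]-H[f]\equiv H_Y[f]\,v+H_Z[f]\,v'\pmod{(v,v')^2}.$$
Every element of the ideal $(v,v')^2$ vanishes at $a$ to order at least $2m-2\ge m$. Therefore $(X-a)^m$ divides $H_Z[f]\,v'$, and $a$ is a root of $H_Z[f]$. This nonzero polynomial has at most $rd$ roots. □

For $S\subseteq\mathbb P_r$ define the number of collisions
$$c(S)=q|S|-\Bigl|\bigcup_{f\in S}\Gamma(f)\Bigr|.$$
In any ordering of $S$, this counts the pairs $(f,P)$ with $P\in\Gamma(f)$ for which $f$ is not the first member of $S$ passing through $P$.

**Lemma 6.** *For all $S\subseteq\mathbb P_r$ we have $c(S)\le\sqrt6\,r|S|^{3/2}$.*

*Proof.* Deleting the member supplied by Lemma 5 lowers $c(S)$ by at most $r\sqrt{6|S|}$. Repeat until the set is empty. □

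Now fix any ordering $f_1,\dots,f_t$ of $\mathbb P_r$, where $t=q^{r+1}$. For $P\in\mathbb F_q^3$, let $i(P)$ be the least index $i$ with $P\in\Gamma(f_i)$. Call $(j,P)$ a *late pair* if $P\in\Gamma(f_j)$ and $i(P)<j$. Let $N(\alpha,\beta)$ be the number of late pairs with $i(P)\le\alpha$ and $j\le\beta$.

**Lemma 7.** *For integers $1\le\alpha,\beta\le t$,*
$$N(\alpha,\beta)\le7r\beta\min(\sqrt\alpha,q).\tag{2}$$

*Proof.* Clearly $N(\alpha,\beta)\le\beta q$. If $\beta\le\alpha$, then Lemma 6 gives
$$N(\alpha,\beta)\le c(\{f_1,\dots,f_\beta\})\le\sqrt6\,r\beta\sqrt\alpha .$$

Let $\beta>\alpha$ and $A=\{f_1,\dots,f_\alpha\}$. Split $\{f_{\alpha+1},\dots,f_\beta\}$ into at most $\beta/\alpha$ sets $B$, each of size at most $\alpha$. A late pair with $i(P)\le\alpha$ and $f_j\in A\cup B$ is counted by $c(A\cup B)$. Hence
$$N(\alpha,\beta)\le\sum_Bc(A\cup B)\le\frac\beta\alpha\sqrt6\,r(2\alpha)^{3/2}\le7r\beta\sqrt\alpha.\qquad\square$$

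**Lemma 8.** *If $\xi_1\ge\dots\ge\xi_t\ge0$, then*
$$T:=\sum_{(j,P)\ \mathrm{late}}\xi_{i(P)}\xi_j\le8r\sqrt{\ln q}\;\|\xi\|_1\|\xi\|_2 .\tag{3}$$

*Proof.* Put $\xi_{t+1}=0$, $\Delta_\alpha=\xi_\alpha-\xi_{\alpha+1}\ge0$ and $\varphi(\alpha)=\min(\sqrt\alpha,q)$. Since $\xi_i=\sum_{\alpha\ge i}\Delta_\alpha$, Lemma 7 yields
$$T=\sum_{\alpha,\beta}\Delta_\alpha\Delta_\beta N(\alpha,\beta)\le7r\Bigl(\sum_\beta\beta\Delta_\beta\Bigr)\Bigl(\sum_\alpha\varphi(\alpha)\Delta_\alpha\Bigr).$$
The first sum equals $\|\xi\|_1$. The second equals $\sum_{\alpha\le q^2}\xi_\alpha(\sqrt\alpha-\sqrt{\alpha-1})$. For $q\ge5$,
$$\sum_{\alpha=1}^{q^2}(\sqrt\alpha-\sqrt{\alpha-1})^2\le1+\sum_{\alpha=2}^{q^2}\frac1{4(\alpha-1)}\le\frac{5+2\ln q}4\le1.28\ln q .$$
The Cauchy–Schwarz inequality and $7\sqrt{1.28}<8$ finish the proof. □

## 3 The construction

We now define the matrices, prove the main theorem and its consequences, and compare them with earlier constructions.

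**Definition 9.** *Let $q$ be a prime and $3\le r<q$. Let $\Phi_0$ be the binary matrix with rows indexed by $\mathbb F_q^3$ and columns indexed by $\mathbb P_r$, whose $(P,f)$ entry is $1$ exactly when $P\in\Gamma(f)$.*

The numbers of rows and columns and the constant column weight are
$$s=q^3,\qquad t=q^{r+1},\qquad\omega=q.\tag{4}$$
Each entry is found by evaluating one polynomial and its derivative at one point.

**Theorem 10.** *Let $q$ be a prime, $3\le r<q$, $\Phi=\Phi_0/\sqrt q$ and*
$$\eta=\frac{24\,r\sqrt{\ln q}}{q}.$$
*Then $\mu(\Phi)=\lfloor r/2\rfloor/q$, so that $\delta_k^\pm\le\lfloor r/2\rfloor(k-1)/q$. Moreover, every $x\in\mathbb R^t$ satisfies*
$$\|\Phi x\|_2^2\ge\|x\|_2^2-\eta\|x\|_1\|x\|_2,\tag{5}$$
$$\|x\|_2\le\|\Phi x\|_2+\eta\|x\|_1.\tag{6}$$
*In particular, $\delta_k^-\le\eta\sqrt k$ for every $k$.*

*Proof.* The inner product of two distinct columns of $\Phi_0$ is the number of tangencies of their polynomials. So the first assertion follows from Lemmas 3 and 4.

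Order the columns so that the numbers $\xi_j=|x_j|$ are nonincreasing. Fix a row $P$. Let $i=i(P)$, and let $J$ be the set of the other indices $j$ with $P\in\Gamma(f_j)$. Since $x_j^2\le\xi_i\xi_j$ for $j\in J$,
$$\Bigl(x_i+\sum_{j\in J}x_j\Bigr)^2\ge x_i^2-2\xi_i\sum_{j\in J}\xi_j\ge x_i^2+\sum_{j\in J}x_j^2-3\xi_i\sum_{j\in J}\xi_j .$$
Each column meets $q$ rows. Summing over $P$ gives $\|\Phi_0x\|_2^2\ge q\|x\|_2^2-3T$, and Lemma 8 proves (5).

Inequality (6) is trivial if $\|x\|_2\le\eta\|x\|_1$. Otherwise (5) gives
$$\|\Phi x\|_2^2\ge\|x\|_2\bigl(\|x\|_2-\eta\|x\|_1\bigr)\ge\bigl(\|x\|_2-\eta\|x\|_1\bigr)^2 .$$
Finally, $\|x\|_1\le\sqrt k\|x\|_2$ for $k$-sparse $x$, so (5) gives $\delta_k^-\le\eta\sqrt k$. □

**Example 11.** Take $r=3$. Then $s=q^3$, $t=q^4$, $\omega=q$ and $\mu=1/q$. The smallest family in [9] has the same $s$, $\omega$ and $\mu$, with $t=q^4+q^3+q^2$. By Theorem 16 below, that family contains $2q$ dependent columns. Ours has $\delta_k^-\le1/2$ for all
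$$k\le\frac{q^2}{144^2\ln q}.$$

Next take $r=\lfloor q^{3\gamma}\rfloor$ with fixed $0<\gamma<1/3$ and $q$ large. Then $t\ge\exp(s^\gamma)$, and $\delta_k^-\to0$ at order $k=s^{2/3-2\gamma-o(1)}$. This exponent exceeds $1/2$ when $\gamma<1/12$. The numerical constants have not been optimized, and the gain is asymptotic.

**Corollary 12.** *Let $2\le k\le t$ and $0<\delta<1$. Put $r=\max(3,\lceil2\ln t/\ln k\rceil)$ and $L=r\sqrt k/\delta$. There is an explicit binary matrix with $t$ columns, constant column weight at most $120L\sqrt{\ln L}$ and*
$$s\le\bigl(120L\sqrt{\ln L}\bigr)^3$$
*rows, whose normalization satisfies (5) and (6) with $\delta/\sqrt k$ in place of $\eta$. In particular $\delta_k^-\le\delta$.*

*Proof.* Choose a prime $q$ with $60L\sqrt{\ln L}<q\le120L\sqrt{\ln L}$. Then $q>r$ and $q^{r+1}\ge k^{r/2}\ge t$. Since $L\ge3\sqrt2$, we have $q\le120L^{3/2}\le L^5$. Hence
$$\eta\sqrt k=\frac{24\,\delta L\sqrt{\ln q}}q\le\frac{24\sqrt5}{60}\,\delta<\delta .$$
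Keep any $t$ columns of the matrix in Theorem 10. □

For fixed $\delta$ and $\log t\le k$, this is
$$s=O\bigl(k^{3/2}(\log t)^3/(\log k)^{3/2}\bigr).$$
It is asymptotically smaller than the $k^2\log t$ of [8] whenever $\log t=O(k^{1/4})$.

The lower bound is enough for recovery. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors.

**Theorem 13.** *Let $\Phi$ and $\eta$ be as in Theorem 10, and suppose $2\eta\sqrt k<1$. Let $y=\Phi x+e$ with $\|e\|_2\le\nu$. If $\hat x$ minimizes $\|z\|_1$ subject to $\|\Phi z-y\|_2\le\nu$, then*
$$\|\hat x-x\|_2\le\frac{2\nu+2\eta\,\sigma_k(x)}{1-2\eta\sqrt k}.$$
*In particular, if $\eta\sqrt k\le1/4$, the error is at most $4\nu+\sigma_k(x)/\sqrt k$.*

*Proof.* Let $h=\hat x-x$, and let $S$ index the $k$ largest entries of $x$ in absolute value. Both vectors are feasible, so $\|\Phi h\|_2\le2\nu$. From $\|x+h\|_1\le\|x\|_1$ we get $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_k(x)$. Hence $\|h\|_1\le2\sqrt k\|h\|_2+2\sigma_k(x)$. Substitute both bounds in (6). □

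Starting from $S_0=\emptyset$, OMP computes the least squares solution $x^{(j)}$ supported on $S_j$ and the residual $\rho_j=y-\Phi x^{(j)}$. It stops if $\rho_j=0$. Otherwise it adds to $S_j$ a column maximizing $|\langle\rho_j,u_i\rangle|$. The next proof is a simplified form of Zhang's argument [18].

**Theorem 14.** *Let $\Phi$ and $\eta$ be as in Theorem 10. Put $n_0=\lceil5k\log_2(2k)\ln(8k)\rceil$, and suppose $\eta\sqrt{k+n_0}\le1/2$. Then OMP recovers every $k$-sparse $x$ from $y=\Phi x$ within $n_0$ steps.*

*Proof.* For $(k+n_0)$-sparse $w$ we have $\|w\|_2^2\le2\|\Phi w\|_2^2$. Thus, for $j\le n_0$, a zero residual implies $x^{(j)}=x$.

We first measure the progress of one step. Let $z$ be supported in the support of $x$, with at most $m$ nonzero entries outside $S_j$. Suppose
$$g=\|\rho_j\|_2^2-\|y-\Phi z\|_2^2>0 .$$
Put $w=z-x^{(j)}$ and $M=\max_i|\langle\rho_j,u_i\rangle|$. Then $\Phi w\ne0$. Since $\rho_j$ is orthogonal to the columns in $S_j$,
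$$\sqrt g\,\|\Phi w\|_2\le\tfrac12\bigl(g+\|\Phi w\|_2^2\bigr)=\langle\rho_j,\Phi w\rangle\le M\sqrt{2m}\,\|\Phi w\|_2 .$$
Also $\|\rho_{j+1}\|_2^2\le\|\rho_j\|_2^2-M^2$. So one step lowers the excess $g$ by at least $g/(2m)$.

We now divide the run into phases. Suppose a phase begins at step $j$, and the set $U$ of support indices of $x$ outside $S_j$ is nonempty. Let $E_\ell$ be the sum of the $x_i^2$ over $i\in U$, omitting the $2^\ell-1$ largest terms. Take the least $\ell\ge1$ with $E_{\ell-1}>8kE_\ell$. Then
$$E_0\le(8k)^{\ell-1}E_{\ell-1},\qquad2^{\ell-1}\le|U|\le k .$$

Obtain $z$ from $x$ by zeroing all entries on $U$ except the $2^\ell-1$ largest. The columns have unit norm, so
$$\|y-\Phi z\|_2^2\le kE_\ell<E_{\ell-1}/8,\qquad\|\rho_j\|_2^2\le kE_0 .$$
Let the phase last $\lceil2^{\ell+1}\ell\ln(8k)\rceil$ steps, and use the one-step estimate with $m=2^\ell$. At the end of the phase the excess is at most $(8k)^{-\ell}kE_0\le E_{\ell-1}/8$. The squared residual is therefore less than $E_{\ell-1}/4$, and the squared error in $x$ is less than $E_{\ell-1}/2$. This forces at least $2^{\ell-1}$ indices of $U$ to have been selected.

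The phase takes at most $5\cdot2^{\ell-1}\log_2(2k)\ln(8k)$ steps. The numbers $2^{\ell-1}$ over all phases, including the current one, sum to at most $k$. So every step used lies among the first $n_0$, and the whole support is selected by then. □

We next show that the dependence on the column weight cannot be improved substantially. A code $\mathcal C\subseteq\Sigma^\omega$ defines a binary matrix with rows $(a,\sigma)\in\{1,\dots,\omega\}\times\Sigma$. The column of a codeword $g$ has ones in the rows $(a,g_a)$. The code is an *orthogonal array of strength two* if any two coordinates of a uniform codeword are jointly uniform. DeVore's matrices arise in this way, and by Lemma 4 so do ours, with $\Sigma=\mathbb F_q^2$. The following proof uses Maurey's sampling method.

**Theorem 15.** *Let $\Phi$ be the normalized matrix of an orthogonal array of strength two, with column weight $\omega\ge2$ and $t\ge4s$. Then, for $1\le n\le\omega^2$,*
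$$\delta_{2n+2}^-\ge\frac{\sqrt n}{8\omega}.$$

*Proof.* Put $R=|\Sigma|$ and $\tau=\sqrt n/\omega\le1$. Since $s=\omega R$, we have $R/t\le1/(4\omega)\le\tau/4$.

Fix distinct codewords $g,h$. Sample $G$ by choosing a uniform coordinate and then a uniform codeword agreeing with $g$ there. Sample $H$ from $h$ in the same way. Each codeword has probability at most $R/t$ under either distribution. Strength two gives
$$\mathbb E u_G=\frac1\omega u_g+\Bigl(1-\frac1\omega\Bigr)\bar u,$$
where $\bar u$ is the mean column. The same holds for $H$ with $h$ in place of $g$.

Let $e_f$ denote the standard basis vector indexed by $f$. With independent copies $G_i,H_i$, set
$$x=e_g-e_h-\frac1{\sqrt n}\sum_{i=1}^n(e_{G_i}-e_{H_i}).$$
Then $\mathbb E\Phi x=(1-\tau)(u_g-u_h)$, and the total variance of $\Phi x$ is at most $2$. The columns are nonnegative, so $\|u_g-u_h\|_2^2\le2$. Hence
$$\mathbb E\|\Phi x\|_2^2\le2(1-\tau)^2+2\le2(2-\tau).$$
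The coordinates $g$ and $h$ of $\mathbb Ex$ have absolute value at least $1-\sqrt nR/t\ge1-\tau/4$. The total variance of $x$ is at least $2(1-R/t)$. Hence
$$\mathbb E\|x\|_2^2\ge2(1-\tau/4)^2+2(1-\tau/4)\ge2(2-3\tau/4).$$
Every outcome is $(2n+2)$-sparse, so
$$1-\delta_{2n+2}^-\le\frac{2-\tau}{2-3\tau/4}\le1-\frac\tau8.\qquad\square$$

Thus, for $4\le k\le q^2$, the bound on $\delta_k^-$ in Theorem 10 is within a factor $O(r\sqrt{\ln q})$ of the best possible in this class for weight $q$.

The upper constant behaves differently. Each row of $\Phi_0$ contains $q^{r-1}$ ones. Summing $k$ columns through one row shows that $\delta_k^+\ge(k-1)/q$ for $k\le q^{r-1}$.

Finally we recall the two earlier constructions. DeVore's matrix [6] has rows indexed by $\mathbb F_{q'}^2$. Its columns are the graphs of the polynomials of degree at most $r'$, where $1\le r'<q'$.

The matrices of Liu and Jie [9] are defined in $V=\mathbb F_{q_0}^{n+l}$, with a fixed $l$-dimensional subspace $E$ and a fixed subspace $W$ of codimension $d\ge1$. A subspace $U$ has type $(i,h)$ if $\dim U=i$ and $\dim(U\cap E)=h$. Rows and columns are the subspaces $U$ with $U+W=V$ of types $(i_1,h_1)$ and $(i_2,h_2)$ respectively, and the entries record inclusion. We consider the case $E\subseteq W$, which includes $l=0$. Their conditions then include $d=i_1-h_1<i_2-h_2\le n/2$, and the coherence is $1/Q$ with $Q=q_0^d$.

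**Theorem 16.** *The normalized DeVore matrix satisfies $\delta_{2j}^-\ge j/q'$ for $1\le j\le q'$. If $E\subseteq W$, the matrix of Liu and Jie has $2Q$ linearly dependent columns.*

*Proof.* In DeVore's matrix, put $+1$ on $j$ constant polynomials and $-1$ on $j$ polynomials of the form $X+c$. Graphs of the same kind are disjoint, and graphs of different kinds meet once. The squared norm of the image is therefore $2j-2j^2/q'$, while that of the vector is $2j$.

For the second matrix, choose a complement $C$ of $W$. Choose $B\subseteq W$ of dimension $i_2-d+1$ with $\dim(B\cap E)=h_2$. This is possible because $i_2-h_2+1\le n$. The quotient $B/(B\cap E)$ has dimension at least $2$. So there are distinct hyperplanes $B_1,B_2$ of $B$ containing $B\cap E$.

For $m=1,2$, let $\mathcal U_m$ consist of the subspaces $U\subseteq C\oplus B$ with $U+W=V$ and $U\cap W=B_m$. Each family consists of $Q$ columns, and the two families are disjoint.

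Let $U_1$ be a row. If $U_1\not\subseteq C\oplus B$, it lies in no member of either family. Suppose $U_1\subseteq C\oplus B$. Since $\dim(U_1\cap W)=i_1-d=h_1$, we have
$$U_1\cap W=U_1\cap E\subseteq B\cap E\subseteq B_m .$$
Thus $U_1+B_m$ is the unique member of $\mathcal U_m$ containing $U_1$. The two families therefore have the same column sum. □

Neither of these constructions admits a lower isometry bound beyond twice the reciprocal of its smallest nonzero column inner product, in DeVore's case $2q'=2\sqrt s$, or beyond $2Q$ in the case of [9] with $E\subseteq W$. To reach $\delta_k^-\le1/2$, DeVore's matrices need $\Omega(k^2)$ rows. For $t\le k^{O(1)}$, Corollary 12 needs $O\bigl((k\log k)^{3/2}\bigr)$ rows. Our matrices are also sparser: the proportion of nonzero entries is $s^{-2/3}$, against $s^{-1/2}$ for DeVore's.
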